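# Exponential Locality of Classical and Quantum Gibbs Estimators with Noisy Submodular Energy Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs estimator with a submodular energy can be computed block by block if distant pixels have little influence on each other. In two dimensions, arbitrarily weak noise in the data is expected to force this property. Exponential decay of the influence is known for the nearest-neighbour random field Ising model, by arguments that use planarity. For other finite-range pair interactions the published bound is a small power of the distance. For quantum ground states only a qualitative result is available.

We consider finite-range submodular energies of any order on the plane, with ordered labels and without translation invariance. We prove that the expected boundary influence decays exponentially, uniformly in the temperature, at every positive noise level. We prove the same after a transverse field is added, in particular for the ground state of the two-dimensional quantum Ising model in a random longitudinal field. Both results come from a bound that is uniform in the number of variables per pixel. In the classical case we also obtain exact sampling and approximation of the partition function in polynomial time, with high probability, at every temperature.

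## 1 Introduction

A Gibbs estimator of an image is a minimizer of an energy function, or a mean of the Gibbs field defined by it. If the energy is submodular, one can solve a block of pixels twice, with the outside variables at their lowest and at their highest values. The two answers enclose the true one. Zalesky [20] based his modified algorithm of submodular minimization (MSFM) on this fact. He noted that it can take only $O(n)$ operations when distant parts of the image do not affect each other, and that applications usually behave this way. We show that in the plane the noise in the data is enough to cause this behaviour.

The underlying mechanism was predicted by Imry and Ma [17] and established, without a rate, by Aizenman and Wehr [4]. Aizenman and Peled [3] obtained a power law for translation-invariant ferromagnetic pair interactions of finite range, and asked whether the decay is always exponential. Ding and Xia [12] and Aizenman, Harel and Peled [2] proved that it is for the nearest-neighbour model. Their proofs need tortuosity of disagreement paths, and [2] points out that this step is confined to strictly planar interactions. Bar-Nir [6] bounded the resulting decay length by $\exp\exp O(\varepsilon^{-2})$, where $\varepsilon$ is the noise level. For general classical systems, Dario, Harel and Peled [10] obtained an inverse power of $\log\log L$. For quantum systems, Aizenman, Greenblatt and Lebowitz [1] proved that the first-order transition is rounded. We know of no earlier rate for the quantum ground state at weak noise.

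We prove three decay theorems. Theorem 7 gives decay faster than every power when each pixel carries an arbitrarily deep stack of variables that share one noise value. Theorem 9 gives exponential decay for all finite-range submodular energies on the plane or on a slab, with decay length $\exp O(\varepsilon^{-4})$ at all temperatures. This answers the question of [3] for the whole class considered there. Theorem 11 gives exponential decay for the quantum models, at all temperatures and in the ground state. These models are three-dimensional Gibbs fields of unbounded depth.

The proof does not use disagreement paths. We first write the free energy as the minimum of a local submodular functional on a lattice of sampling rules. This is related to the transport proof of the four functions theorem in [14]. We then show that at some scale almost all disagreement is destroyed by a small local shift of the data. Otherwise an interface would gain energy at every scale, which is impossible. Several ideas are borrowed. The surface tension identity comes from [3], the comparison of disagreement at two fields from [12], and the accumulation of interface gains over scales from Binder [7] and Ding and Wirth [11]. The quantum part uses an estimate of Wegner's type [19] and is in the spirit of the multiscale analysis in [9].

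The results fail for independent noise in three dimensions [8]. The decay length must be allowed to grow at least as $\exp(c\varepsilon^{-4/3})$ [11], and we do not claim that our exponent 4 is optimal.

## 2 Representation of Gibbs Fields by Sampling Rules

Let $V$ be a set of $n$ *sites*. Each site lies in a *cell* of $\mathbb Z^2$, with at most $q$ sites per cell. We write $|i-j|$ for the $\ell^\infty$-distance between the cells of $i$ and $j$. Each site $i$ carries a *stack* of $N$ variables $x_{i,t}$ with values in $\mathcal R=\{0=r_0<\dots<r_k=1\}$.

A set of cells or sites also stands for the set of variables in it. The *window* $W_i(L)$ consists of the cells within distance $L$ of $i$. For a set of cells $A$, the boundary $\partial A$ consists of its cells at distance 1 from the complement. The energy is
$$U_h(x)=U(x)-\sum_{i\in V}h_i\sum_t x_{i,t}.$$

**Definition 1.** The function $U$ is *admissible* with strength $K>0$ if there are symmetric numbers $J_{uv}\ge0$ with the following properties. If $x^u$ and $x^v$ arise from $x$ by raising two distinct variables $u$ and $v$ by $\alpha$ and $\alpha'$, and $x^{uv}$ by raising both, then
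$$0\le U(x^u)+U(x^v)-U(x)-U(x^{uv})\le J_{uv}\,\alpha\alpha'.$$
Moreover, $J_{uv}=0$ when the cells of $u$ and $v$ are at distance more than 1. For each $u$, the sum of $J_{uv}$ over all $v$ outside the stack of $u$ is at most $K$.

The left inequality is submodularity. Single-variable terms and the size of couplings inside a stack are unrestricted. Any finite range on $\mathbb Z^2$ or on a slab reduces to range 1 by grouping sites into cells.

The function $U$ is deterministic. The $h_i$ are independent, with positive densities $\varrho_i$ such that
$$\log\varrho_i(s)+s^2/(2\varepsilon^2)\quad\text{is convex.}\tag{1}$$
Gaussian variables with variance $\varepsilon^2$ and arbitrary means satisfy (1). So the posterior energy of *any* image observed in Gaussian noise, with an admissible prior, is covered. We write $\mathbb P$ and $\mathbb E$ for probability and expectation over $h$.

Let $\Omega$ be a set of variables and $\xi$ a configuration outside it. The Gibbs measure $\mu^\xi_\Omega$ is proportional to $e^{-U_h/T}$ on the configurations equal to $\xi$ off $\Omega$. Its mean is $\langle\cdot\rangle^\xi_\Omega$ and its free energy is $\Phi^\xi_\Omega=-T\log\sum e^{-U_h/T}$. We work with $T>0$. Our decay bounds are uniform in $T$, so they pass to the limit $T=0$, where the minimizer is almost surely unique.

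By Holley's theorem [16], $\mu^\xi_\Omega$ is stochastically increasing in $\xi$ and in the field at each variable, and it satisfies the FKG inequality. Stochastically ordered measures have a monotone coupling. The *boundary influence* is
$$d_v^\Omega=\langle x_v\rangle^1_\Omega-\langle x_v\rangle^0_\Omega,\qquad d^\Omega(S)=\sum_{v\in S}d_v^\Omega,\qquad \bar d_i^{\,\Omega}=d^\Omega(\{i\})/N .$$
The number $d_v^\Omega$ is nonincreasing in $\Omega$, equals 1 for $v\notin\Omega$, and depends only on the fields in $\Omega$. It bounds the effect on the mean of $x_v$ of any change of conditioning outside $\Omega$. For $\Psi_\Omega=\Phi^0_\Omega-\Phi^1_\Omega$ we have
$$\partial\Psi_\Omega/\partial h_i=d^\Omega(\{i\})\ge0.\tag{2}$$

Number the variables. Let $\omega_v$ be independent uniform variables on $[0,1]$, with expectation $\mathsf E$.

**Definition 2.** A *rule* is a family $X=(X_v)$, where $X_v$ is an $\mathcal R$-valued Borel function of $\omega_1,\dots,\omega_v$ that is nondecreasing in $\omega_v$. With $\operatorname{Ent}$ denoting Shannon entropy, its *cost* is
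$$F_h(X)=\mathsf E\,U_h(X)-T\sum_v \operatorname{Ent}(X_v\mid\omega_1,\dots,\omega_{v-1}).$$

Rules are closed under $\wedge$ and $\vee$. They are also closed under *splicing*, that is, taking some coordinates from one rule and the rest from another. Put $\|X\|_S=\sum_{v\in S}\mathsf E|X_v|$.

**Proposition 3.** *a) The cost is submodular. More precisely, if $h'=h+t\mathbf 1_Q$ with $t\ge0$, then*
$$F_h(X\wedge Y)+F_{h'}(X\vee Y)\le F_h(X)+F_{h'}(Y)-t\|(X-Y)^+\|_Q.\tag{3}$$

*b) Let $A$ be a set of cells. Suppose $Y$ differs from $X$ only on $A$, $Z$ differs from $X$ only off $A$, and $X'$ has both changes. Then*
$$\big|\,[F_h(X')-F_h(Z)]-[F_h(Y)-F_h(X)]\,\big|\le K\|Y-X\|_{\partial A}.\tag{4}$$

*c) The least cost of a rule equal to $\xi$ off $\Omega$ is $\Phi^\xi_\Omega$. It is attained by the* quantile rule, *in which $X_v$ is the $\omega_v$-quantile of the law of $x_v$ under $\mu_\Omega^\xi$ given the earlier variables. This rule is nondecreasing in $\xi$ and $h$, and $L^1$-continuous in $h$.*

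*Proof.* a) Given the earlier $\omega$'s, let $c_l$ be the probability that $X_v\le r_l$, with $c_{-1}=0$. These events are initial intervals in $\omega_v$, so $\wedge$ and $\vee$ act on $(c_l)$ as maximum and minimum. The negative entropy is $\sum_l\phi(c_l-c_{l-1})$ with $\phi(p)=p\log p$. A convex function of a difference is submodular, so $F_h$ is submodular. The last term of (3) comes from $X\vee Y-Y=(X-Y)^+$.

b) The entropy and field terms cancel. Changing one variable at a time writes the rest as a double sum of the mixed differences in Definition 1.

c) Conditioning reduces entropy, so the entropy sum is at most $\operatorname{Ent}(X)$. Equality holds for the quantile rule, and the Gibbs variational principle gives the minimum. Monotonicity follows from Holley's theorem by induction on $v$. Continuity holds because the quantile thresholds are continuous in $h$. ∎

## 3 Submodular Energies with Noisy Data

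In this section $C$ denotes constants that depend only on $q$.

**Lemma 4.** *Let $Q$ contain at most $m$ sites and let $0<t\le\varepsilon/\sqrt m$. There is a measurable sign $\sigma_Q=\sigma_Q(h)$ such that, for all measurable $g\ge0$ and $0\le s\le t$,*
$$\mathbb E\,g(h+\sigma_Qs\mathbf 1_Q)\le4\,\mathbb E\,g(h),\qquad \mathbb E\,g(h)\le\frac2t\,\mathbb E\int_{-t}^tg(h+s\mathbf 1_Q)\,ds.$$

*Proof.* Let $\varrho$ be the joint density. By (1), $\log\varrho(h+s\mathbf 1_Q)+ms^2/(2\varepsilon^2)$ is convex in $s$. Take $\sigma_Q=1$ if its right derivative at 0 is nonnegative, and $\sigma_Q=-1$ otherwise. Then $\varrho(h)\le e^{1/2}\varrho(h+\sigma_Qs\mathbf 1_Q)$ for $0\le s\le t$.

For the first bound, split according to the sign and change variables. For the second, multiply $\varrho(h)\le e^{1/2}\sum_\pm\varrho(h\pm s\mathbf 1_Q)$ by $g(h)$ and integrate over $h$ and $s\in[0,t]$. ∎

### 3.1 Persistent disagreement

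Fix a set of cells $\Omega$. Let $a(h)\le b(h)$ be its quantile rules with boundary values 0 and 1. Write $d=d^\Omega$, so that $d(S)=\|b-a\|_S$.

For a rectangle $Q\subset\Omega$ put $t_Q=\varepsilon/\sqrt{q\operatorname{area}(Q)}$. Let $h_-\le h_+$ be the two fields $h$ and $h+\sigma_Qt_Q\mathbf 1_Q$. The *persistent disagreement* is
$$\pi_Q=\big(b(h_-)-a(h_+)\big)^+.$$

Fix an integer $\nu\ge1$. For $0\le j\le\nu$, let $\mathcal T_j$ be nested grid tilings of $\mathbb Z^2$ by rectangles of width $\ell_j=3^j$ and height $\nu\ell_j$. For $B\in\mathcal T_{j+1}$, let $B_1,B_2,B_3$ be its left, middle and right thirds. Then
$$t_{B_2}=\eta/\ell_j,\qquad\text{where }\eta=\varepsilon/\sqrt{3q\nu}.$$

**Lemma 5.** *Let $A$ be a finite set of cells whose $\nu3^\nu$-neighbourhood $A^+$ lies in $\Omega$. For some $j<\nu$ and some common translation of the tilings,*
$$\sum_{B\in\mathcal T_{j+1},\;B\cap A\ne\varnothing}\mathbb E\|\pi_{B_2}\|_{B_2}\le\frac{40K}{\eta\nu}\,\mathbb E\,d(A^+).$$

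*Proof.* For an interval $I$ of rows, let $z^{I,c}$ be the rule equal to $b$ on $(-\infty,c]\times I$ and to $a$ elsewhere. An *interface* in a rectangle $B=(c_0,c_1]\times I\subset\Omega$ is a rule $X$ with $z^{I,c_0}\le X\le z^{I,c_1}$. Let $m(B)$ be the infimum of $F=F_h$ over these interfaces. It is measurable in $h$, being the infimum over rules $Y$ of the continuous functions $F_h((Y\vee z^{I,c_0})\wedge z^{I,c_1})$. Define the *gain*
$$G(B)=\sum_{c_0<c\le c_1}\big(F(z^{I,c})-m(B)\big)\ge0.$$

*The gain is bounded.* Let $B'$ be the part of $B$ in columns up to $c$, and $B''$ the rest. Pass from $z^{I,c}$ to an interface $X$ by first replacing $b$ with $X$ on $B'$, and then $a$ with $X$ on $B''$. The first replacement cannot lower the cost when the rule outside $B'$ is $b$, since $b$ is optimal. By (4), it therefore lowers the cost by at most $Kd(\partial B')$. Likewise the second lowers it by at most $Kd(\partial B'')$. Summing over $c$ gives
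$$G(B)\le K\big(2d(B)+(c_1-c_0)\,d(\partial B)\big).\tag{5}$$

*Gains accumulate.* Let $B\in\mathcal T_{j+1}$. An interface in any $B_k$ is an interface in $B$. Hence every term of
$$\Delta_B=\sum_{k=1}^3\big(m(B_k)-m(B)\big)$$
is nonnegative, and $G(B)=\sum_kG(B_k)+\ell_j\Delta_B$.

Each $B_k$ consists of three tiles $D\in\mathcal T_j$, one above another. Choose an interface in each tile and insert them into $z^{I,c}$ one at a time. The result is an interface in $B_k$. Compare the insertion on $D$ with the same insertion in the definition of $G(D)$. The two surrounding rules agree in the rows of $D$. By (4), applied to this band of rows, the two changes of cost differ by at most $Kd(\partial'D)$, where $\partial'D$ consists of the top and bottom rows of $D$. Summing over $c$ and optimizing gives
$$G(B)\ge\ell_j\Delta_B+\sum_{D\in\mathcal T_j,\;D\subset B}\big(G(D)-K\ell_j\,d(\partial'D)\big).\tag{6}$$

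Iterate (6) inside the tiles of $\mathcal T_\nu$ that meet $A$, and apply (5) to those tiles. Average over all translations modulo the period of $\mathcal T_\nu$. A given cell lies on the boundary of its largest tile with probability at most $4/\ell_\nu$. It lies in $\partial'D$ for its tile $D\in\mathcal T_j$ with probability at most $2/(\nu\ell_j)$. Thus, for every $h$,
$$\operatorname{Av}\sum_{j<\nu}\ \sum_{B\in\mathcal T_{j+1},\;B\cap A\ne\varnothing}\ell_j\Delta_B\le(2+4+2)K\,d(A^+).\tag{7}$$

*Persistent disagreement produces gain.* Put $Q=B_2$. Let $X$ be an interface in $B_3$ for the field $h_-$, and $Y$ an interface in $B_1$ for $h_+$. On $Q$ we have $X=b(h_-)$ and $Y=a(h_+)$. The rules $z^{I,c}$ increase with both $c$ and $h$. So $X\wedge Y$ is an interface in $B$ for $h_-$, and $X\vee Y$ is one for $h_+$. Taking infima in (3) gives
$$t_Q\|\pi_Q\|_Q\le\Delta_B(h_-)+\Delta_B(h_+).$$
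By Lemma 4, $\eta\,\mathbb E\|\pi_Q\|_Q\le5\ell_j\,\mathbb E\Delta_B$. Insert this into the expectation of (7), and choose the best $j$ and translation. ∎

### 3.2 Surface tension

Let $\Lambda\subset\Omega'$ be sets of cells and put $\Omega=\Omega'\setminus\Lambda$. The *surface tension* is
$$\tau(\Lambda,\Omega')=\Phi_\Omega^{10}+\Phi_\Omega^{01}-\Phi_\Omega^{00}-\Phi_\Omega^{11}.$$
Here the first superscript is the value on $\Lambda$ and the second is the value off $\Omega'$. The surface tension does not depend on the fields in $\Lambda$.

When those fields tend to $+\infty$, $\Psi_{\Omega'}$ tends to $\Phi^{10}_\Omega-\Phi^{11}_\Omega$. When they tend to $-\infty$, it tends to $\Phi^{00}_\Omega-\Phi^{01}_\Omega$. By (2), $\tau$ is the total oscillation of $\Psi_{\Omega'}$ over the fields in $\Lambda$. Hence, for any set of sites $S\subset\Lambda$,
$$\int_{\mathbb R}d^{\Omega'}(S)(h+s\mathbf 1_S)\,ds\le\tau(\Lambda,\Omega').\tag{8}$$

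In the next lemma $a,b,d,\pi_Q$ refer to $\Omega=\Omega'\setminus\Lambda$.

**Lemma 6.** *Let $A$ be a rectangle with $\Lambda\subset A\subset\Omega'$. Let $\mathcal Q$ be a finite family of rectangles in $\Omega$, and let sets $E_Q\subset Q$ cover $\partial A$. Then*
$$\mathbb E\,\tau(\Lambda,\Omega')\le\sum_{Q\in\mathcal Q}\big(4t_Q\,\mathbb E\,d(Q)+K\,\mathbb E\|\pi_Q\|_{E_Q}\big).$$

*Proof.* For $Q\in\mathcal Q$ put $y_Q=b(h_-)\wedge a(h_+)$ and $w_Q=b(h_-)\vee a(h_+)$. Off $\Omega$ these rules equal 0 and 1 respectively. By (3),
$$\big[F_{h_-}(y_Q)-\Phi^0_\Omega(h_-)\big]+\big[F_{h_+}(w_Q)-\Phi^1_\Omega(h_+)\big]\le\Psi_\Omega(h_+)-\Psi_\Omega(h_-)=:D_Q.$$
Both brackets are nonnegative, so each is at most $D_Q$. By (2) and Lemma 4, $\mathbb ED_Q\le4t_Q\,\mathbb E\,d(Q)$.

Recall that $h=h_-$ if $\sigma_Q=1$, and $h=h_+$ otherwise. At the field $h$ define
$$y=a\vee\bigvee_{\sigma_Q=1}y_Q,\qquad w=b\wedge\bigwedge_{\sigma_Q=-1}w_Q.$$
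Among rules with the same boundary values, the excess of cost over the minimum is subadditive under $\vee$ and $\wedge$, by submodularity. Therefore
$$F(y)+F(w)\le F(a)+F(b)+\sum_QD_Q.$$
For either sign of $\sigma_Q$ we also have $(w-y)^+\le\pi_Q$.

Put $u=y\wedge w$. Let $z$ equal $w$ on $A$ and $u$ off $A$. Let $w^*$ equal $u$ on $A$ and $w$ off $A$, and let $y^*=y\vee z$. Since $y\wedge z=u$, submodularity and (4) give
$$F(y^*)+F(u)\le F(y)+F(z),\qquad F(z)+F(w^*)\le F(u)+F(w)+K\|(w-y)^+\|_{\partial A}.$$
The boundary values of $y^*$ and $w^*$ are 10 and 01. Adding the two inequalities and using Proposition 3c) yields
$$\tau\le\sum_QD_Q+K\|(w-y)^+\|_{\partial A}.$$
The lemma follows on taking expectations. ∎

**Theorem 7.** *For every $p\ge1$ there is $C_p$, depending only on $p$ and $q$, with the following property. For every admissible energy, depth $N$, label set, temperature $T\ge0$ and site $i$,*
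$$\mathbb E\,\bar d_i^{\,W_i(L)}\le L^{-p}\qquad\text{whenever}\quad L\ge\exp\big(C_p(1+K/\varepsilon)^4\big).$$

*Proof.* Let $W(L)$ be the square of radius $L$ about the origin. Let $g(L)$ be the supremum of $\mathbb E\,d^{W(2L)}(W(L))/N$ over all models with the given $q,K,\varepsilon$. Then $g(L)\le9qL^2$.

Take $L\ge3$, $\Lambda=W(10L)$ and $\Omega'=W(20L)$. Let $\nu$ be the largest integer with $\nu3^\nu\le L$. Apply Lemma 5 to the set $[14L,16L]\times[-16L,16L]$. Its neighbourhood $A^+$ is covered by a bounded number of squares of radius $L$ whose doubles lie in $\Omega$. Hence $\mathbb E\,d(A^+)\le CNg(L)$.

The middle thirds given by the lemma form vertical strips of width $\ell_j$ and period $3\ell_j\le L$. The strips lying within the columns $[14L,16L]$ contain at least $L/5$ columns in all. Pick one of these columns, $c$, uniformly. Take the middle thirds $Q$ that meet the segment $\{c\}\times[-16L,16L]$, and let $E_Q$ be their intersections with it.

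Each $Q$ is used with probability at most $5\ell_j/L$, and each cell lies on the segment with probability at most $5/L$. So for some $c$ these rectangles contribute at most
$$\frac5L\Big(4\eta+\frac{40K^2}{\eta\nu}\Big)\mathbb E\,d(A^+)\le\frac{C(\varepsilon+K^2/\varepsilon)}{L\sqrt\nu}\,Ng(L)$$
to the sum in Lemma 6.

Do the same on the other three sides, rotating the tilings. The four segments cover the boundary of a rectangle containing $\Lambda$, so Lemma 6 applies. Lemma 4 and (8) give $\mathbb E\,d^{\Omega'}(\Lambda)\le CL\,\mathbb E\tau/\varepsilon$. Therefore
$$g(10L)\le\frac{C(1+K^2/\varepsilon^2)}{\sqrt\nu}\,g(L).$$

Since $\nu$ is comparable to $\log L$, the factor is at most $10^{-2p}$ for all $L\ge L_0=\lceil\exp(C_p'(1+K/\varepsilon)^4)\rceil$. If $2\cdot10^kL_0\le L<2\cdot10^{k+1}L_0$, then
$$\mathbb E\,\bar d_i^{\,W_i(L)}\le g(10^kL_0)\le9qL_0^2\,(20L_0/L)^{2p}.$$
This is at most $L^{-p}$ once $L\ge3600\,qL_0^4$. ∎

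## 4 Exponential Decay of the Boundary Influence

Call a class of models *closed* if, along with $U$, it contains the energies
$$U^\theta=\theta\,U(1_\Lambda,\cdot)+(1-\theta)\,U(0_\Lambda,\cdot)$$
on $V\setminus\Lambda$, for every window $\Lambda$ and $0\le\theta\le1$. These energies are admissible with the same $K$. Let $f(L)$ be the supremum of $\mathbb E\,\bar d_i^{\,W_i(L)}$ over the class. Put $c_*=1/(128q)$.

**Lemma 8.** *Let $r\ge1$ be an integer. Suppose that for every model of a closed class and every site $i$ there is an event $\mathcal G$, determined by the fields in $W_i(r)\setminus\{i\}$, with $\mathbb P(\mathcal G^c)\le c_*\varepsilon/(Kr)$. Suppose also that on $\mathcal G$,*
$$\bar d_i^{\,\Omega}\le c_*r^{-2}\max_{j\in W_i(r)}\bar d_j^{\,\Omega}\qquad\text{for all }\Omega=W_i(L),\ L>r.\tag{9}$$
*Then $f(L)\le2\cdot2^{-L/(r+1)}$ for all $L\ge0$.*

*Proof.* Let $L>r$, $\Lambda=W_i(r)$ and $f'=f(L-r-1)$. Bounding the maximum in (9) by a sum gives $\mathbb E[\bar d_i^{\,\Omega};\mathcal G]\le f'/4$.

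On $\mathcal G^c$, integrate over $h_i$ first, using Lemma 4 and (8) with $S=\{i\}$. Since $\tau(\Lambda,\Omega)$ is independent of $\mathcal G$,
$$\mathbb E[\bar d_i^{\,\Omega};\mathcal G^c]\le\frac2{\varepsilon N}\,\mathbb P(\mathcal G^c)\,\mathbb E\,\tau(\Lambda,\Omega).\tag{10}$$

Let $\Psi^\theta$ be $\Psi_{\Omega\setminus\Lambda}$ for the energy $U^\theta$, so that $\tau=\Psi^1-\Psi^0$. The derivative of $\Psi^\theta$ is the difference between the means of $U^1-U^0$ under outer boundary values 0 and 1. The function $U^1-U^0$ depends only on the sites at distance $r+1$ from $i$, and it is $K$-Lipschitz in each variable. There are at most $8q(r+1)$ such sites.

A monotone coupling and closedness now give $\mathbb E\tau\le8q(r+1)KNf'$. So (10) is at most $f'/4$, and $f(L)\le f(L-r-1)/2$. ∎

### 4.1 Classical energies

Let $N=1$, and let $\gamma$ be the smallest gap between labels.

**Theorem 9.** *For every admissible energy with $N=1$, every $T\ge0$, every site $i$ and every $L\ge0$,*
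$$\mathbb E\big[\langle x_i\rangle^1_{W_i(L)}-\langle x_i\rangle^0_{W_i(L)}\big]\le2e^{-L/\lambda},\qquad\lambda=\exp\big(C(1+K/\varepsilon)^4\big),$$
*where $C$ depends only on $q$ and $\gamma$.*

*Proof.* In a monotone coupling of $\mu^0_\Omega$ and $\mu^1_\Omega$, the copies differ at a site $j'$ with probability at most $d_{j'}^\Omega/\gamma$. Conditioning on the outside of a window $W_j(\ell)\subset\Omega$ gives
$$d_j^\Omega\le\gamma^{-1}d_j^{W_j(\ell)}\sum_{|j'-j|=\ell+1}d_{j'}^\Omega.$$

Let $r=2\ell+2$, and let $\mathcal G$ be the event that $\sum_{|j-i|=\ell+1}d_j^{W_j(\ell)}\le\ell^{-4}$. None of these windows contains $i$. Use the last inequality at $i$, and then at each $j$ with $|j-i|=\ell+1$. On $\mathcal G$ this gives $d_i^\Omega\le C\ell^{-3}\max_{W_i(r)}d_j^\Omega$.

Theorem 7 with $p=7$ and Markov's inequality give $\mathbb P(\mathcal G^c)\le C\ell^{-2}$. So Lemma 8 applies with $\ell=\lceil\exp(C'(1+K/\varepsilon)^4)\rceil$. ∎

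### 4.2 Energies with a transverse field

Let $P$ be an admissible energy with $N=1$ and $\mathcal R=\{0,1\}$. Thus $P$ is a finite-range submodular Boolean polynomial. On $(\mathbb C^2)^{\otimes V}$ consider the Hamiltonian
$$\mathcal H=P(x)-\sum_ih_ix_i-\sum_i\Gamma_i\sigma_i^{\mathrm x},\qquad\Gamma_i\ge\Gamma>0.$$
Here $x_i=(1+\sigma_i^{\mathrm z})/2$ is diagonal and $\sigma_i^{\mathrm x}$ flips $x_i$. Quadratic $P$ gives the ferromagnetic quantum Ising model in a random longitudinal field. To impose boundary values on a window, freeze the $x_j$ outside it and omit their flip terms.

Let $\beta$ be the inverse temperature and $\delta=\beta/N\le1$. By the Trotter formula, thermal means of diagonal observables are the limits, as $N\to\infty$, of means for the weights
$$\exp\Big(-\delta\sum_tP_h(x_{\cdot,t})\Big)\prod_i(\tanh\delta\Gamma_i)^{\sum_t|x_{i,t+\delta}-x_{i,t}|}.\tag{11}$$
The *time* $t$ runs in steps of $\delta$ over a circle of length $\beta$.

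The weights (11) define a Gibbs field at temperature $1/\delta$ with an admissible energy of strength $K$. The large couplings in time lie inside the stacks. These fields form a closed class, and they are invariant under rotation of time. In this subsection constants depend on $q,K,\varepsilon,\Gamma$, but not on $\beta$ or $\delta$.

A *cylinder* is a set $Z=W_j(\ell)\times I$, where $I$ is an interval of times. Its *lids* are the copies of $W_j(\ell)$ at the times adjacent to $I$. If $I$ is the whole circle, there are no lids. Its *wall* consists of the variables at distance $\ell+1$ from $j$ with times in $I$. Put $Z^\circ=W_j(\ell-1)\times I$.

Let $x_j^*\in\{0,1\}$ be a value of $x_j$ that minimizes $P_h$ when all other variables are 0. Call the site $j$ *good* at scale $\ell$ if
$$d_{(j,0)}^{\,W_j(\ell)\times[-\ell^{40},\,\ell^{40}]}\le\ell^{-100}.$$

**Lemma 10.** *a) For a cylinder $Z$, a variable $v\in Z$ and boundary values $\xi\le\xi'$,*
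$$\langle x_v\rangle_Z^{\xi'}-\langle x_v\rangle_Z^{\xi}\le d_v^{Z^\circ}\Big(\mathbf 1\{\xi\ne\xi'\text{ on the lids}\}+K\delta\sum_{u\in\text{wall}}(\xi'_u-\xi_u)\Big).$$

*b) There is $c\in(0,1)$ with the following property. Suppose $[t-1,t+1]$ is not the whole circle. Given all variables outside $\{j\}\times[t-1,t+1]$, the probability that $x_{j,t}=x_j^*$ is at least $c$. This remains true, with the same $x^*$, if each field is changed by at most 1.*

*c) For all sufficiently large $\ell$, each site is good with probability at least $1-\ell^{-30}$.*

*Proof.* a) Changing the lids has effect at most $d_v^Z\le d_v^{Z^\circ}$. Changing the wall then multiplies the weights by $e^{D}$, where $D$ is increasing and does not depend on the variables of $Z^\circ$. Its increment in $x_u$ is at most some $w_u\ge0$, where $w_u=0$ on $Z^\circ$ and $\sum w_u\le K\delta\sum_{\text{wall}}(\xi'-\xi)$.

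Interpolate with the factors $e^{\theta D}$, $0\le\theta\le1$. The interpolated energies are submodular, and $\sum w_ux_u-D$ is increasing. By FKG,
$$\frac{d}{d\theta}\langle x_v\rangle=\operatorname{Cov}(x_v,D)\le\sum_uw_u\operatorname{Cov}(x_v,x_u).$$
For $u\notin Z^\circ$, conditioning on $x_u$ shows that the covariance is at most $d_v^{Z^\circ}$.

b) Suppose $x_j^*=1$. The other case is symmetric. The conditional law is a bridge of the symmetric two-state chain of rate $\Gamma_j$, tilted by a time-dependent field that is at least $-K-1$. By Holley's theorem we may lower the field to $-K-1$. The tilt then changes probabilities by a factor at most $e^{3(K+1)}$. The untilted bridge takes either value at time $t$ with probability at least $(1-e^{-2\Gamma})^2/4$.

c) Let $S=W_j(\ell)$, with $|S|$ sites. Freeze all sites outside $S$ at 0, or all at 1. In $S\times[-H,H]$, take the difference between the means with lids 1 and with lids 0. Let $e(H)$ be the sum of these differences over the variables at time 0, with $e(H)=0$ if there are no lids. The function $e$ is nonincreasing. Conditioning on the two lids of a shorter cylinder gives
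$$e(H_1+H_2+1)\le2e(H_1)e(H_2).\tag{12}$$

We claim that $\mathbb E\,e(2H)\le C\ell^3/H$ for $H\ge3$. We may assume that $[-2H,2H]$ is not the whole circle. Let $Y^0$ and $Y^1$ be the partition functions of $S\times[-H,H]$ with lids 0 and 1, keeping only the factors that involve the cylinder. Put $\psi(s)=\log(Y^1/Y^0)$ at the field $h+s\mathbf 1_S$. For $|t|\le H$ we have $[-H,H]\subset[t-2H,t+2H]$. Hence $\psi'(s)\ge He(2H)$, with $e$ evaluated at the shifted field.

Let $t_1$ be the last time not exceeding $H-1$. Restrict both partition functions to configurations equal to $x^*$ at times $\pm t_1$. For $|s|\le1$, part b) shows that this changes each by a factor between $c^{2|S|}$ and 1.

Each restricted sum factors into a middle part and two end parts. The middle part is the same for $Y^0$ and $Y^1$. Each end part has duration at most 2, so its logarithm has derivative in $s$ between 0 and $2|S|$. Thus $\psi(1)-\psi(-1)\le C|S|$. Lemma 4 with $t=\min(1,\varepsilon/\sqrt{|S|})$ proves the claim.

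It follows that $e(\ell^{38})\le1/4$ except with probability $C\ell^{-35}$. In that case (12) gives $e(\ell^{40})\le2^{-\ell}$. Now compare each extreme state of the cylinder with the state of $S$ on the whole circle that has the same wall value. This bounds the influence in the definition of a good site by $\bar d_j^{\,S}$ plus the two values of $e(\ell^{40})$. Theorem 7 with $p=131$ and Markov's inequality finish the proof. ∎

**Theorem 11.** *There is $\lambda=\lambda(q,K,\varepsilon,\Gamma)<\infty$ such that the thermal states of $\mathcal H$ at every $0<\beta\le\infty$ satisfy*
$$\mathbb E\big[\langle x_i\rangle^1_{W_i(L)}-\langle x_i\rangle^0_{W_i(L)}\big]\le2e^{-L/\lambda}\qquad\text{for all }i\text{ and }L\ge0.$$
*In the whole system, $0\le\mathbb E[\langle x_ix_j\rangle-\langle x_i\rangle\langle x_j\rangle]\le2e^{-(|i-j|-1)/\lambda}$.*

*Proof.* The second statement follows from the first by FKG and conditioning on $x_j$ in (11). It suffices to prove the first for the fields (11). One then lets $N\to\infty$, and $\beta\to\infty$ for the ground state, using bounded convergence.

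We verify the hypotheses of Lemma 8. Take $\ell$ large and put $H=\ell^{40}$, $M=\ell^4$, $r=4M$. Let $\mathcal G$ be the event that every site $j$ with $\ell<|j-i|\le3M$ is good. It is determined by the fields in $W_i(r)\setminus\{i\}$, and $\mathbb P(\mathcal G^c)\le C\ell^{-22}$, which is small enough.

Assume $\mathcal G$ and fix $\Omega=W_i(L)$ with $L>r$. Write $d_j=\bar d_j^{\,\Omega}$ and $m=\max_{W_i(r)}d_j$. By rotation invariance, $d_j$ is the influence at every variable of the stack of $j$. It remains to prove (9), with no assumption on the fields near $i$.

*Decay across the good sites.* Let $\ell<|j-i|\le3M$. Apply Lemma 10a) to $W_j(\ell+1)\times[-H,H]$ and average over a monotone coupling of $\mu_\Omega^0$ and $\mu^1_\Omega$. This gives
$$d_j\le C\ell^{42-100}\max_{j'\in W_j(\ell+2)}d_{j'}\le\tfrac12\max_{j'\in W_j(\ell+2)}d_{j'}.$$
Starting near distance $2M$, we can iterate this $\lfloor\ell^3/2\rfloor$ times. With $\zeta=2^{-\lfloor\ell^3/2\rfloor}$ we obtain
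$$d_j\le\zeta m\qquad\text{for }2M-\ell\le|j-i|\le2M+1.\tag{13}$$

*Decay in time.* With $c$ from Lemma 10b), put
$$\kappa=\tfrac12c^{\,2q(2\ell+1)^2},\qquad k_*=\lceil\kappa^{-2}\rceil,\qquad t_k=1+k(H+3),\qquad Z_k=W_i(2M)\times[-t_k,t_k].$$
Let $p_k$ be the total variation distance between the laws of the lids of $Z_k$ under $\mu^0_\Omega$ and $\mu^1_\Omega$. If there are no lids, put $p_k=0$. We show that for $k<k_*$,
$$p_k\le(1-\kappa)p_{k+1}+CM^3t_{k_*}\zeta m.\tag{14}$$

Couple the lids of $Z_{k+1}$ monotonically so that they differ with probability exactly $p_{k+1}$. This is possible because removing the common part of two ordered measures leaves ordered measures. Extend the coupling monotonically, first outside $Z_{k+1}$ and then inside.

If those lids differ, make the following updates one after another. For each site $j\in W_i(\ell)$ and each of the two lid times $t$ of $Z_k$, resample $\{j\}\times[t-1,t+1]$ in both copies by a monotone coupling of the conditional laws. These sets are disjoint and lie in $Z_{k+1}$. So, given the variables outside $Z_{k+1}$, each copy keeps its conditional Gibbs law. There are three contributions to the probability that the lids of $Z_k$ differ.

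1. Suppose the lids of $Z_{k+1}$ differ, and condition on the outside of $Z_{k+1}$. By goodness, each lid variable of $Z_k$ with $\ell<|j-i|\le2M-\ell$ differs with probability at most $\ell^{-100}$. So all of them agree with probability at least $1/2$. Each update produces agreement at $(j,t)$ with conditional probability at least $c$: apply Lemma 10b) to the lower copy if $x_j^*=1$, and to the upper copy otherwise. Hence all lid variables within distance $2M-\ell$ agree with probability at least $\kappa$. Disagreement among them contributes at most $(1-\kappa)p_{k+1}$.

2. By (13), the lid variables beyond distance $2M-\ell$ contribute at most $CM^2\zeta m$.

3. If the lids of $Z_{k+1}$ agree or are absent, only the wall term in Lemma 10a) remains. By (13), its mean is at most $CMt_{k_*}\zeta m$ for each of the $O(M^2)$ lid variables of $Z_k$.

This proves (14).

Finally, $p_{k_*}\le CM^2m$. Lemma 10a) in $Z_0$ gives $d_i\le p_0+CM\zeta m$. Iterating (14), we get
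$$d_i\le C\big(M^2e^{-1/\kappa}+k_*M^3t_{k_*}\zeta\big)m.$$
Here $\log(1/\kappa)$ has order $\ell^2$, so $k_*t_{k_*}=e^{O(\ell^2)}$, while $\log(1/\zeta)$ has order $\ell^3$. Thus (9) holds for large $\ell$. ∎

## 5 Modified SFM Algorithm and Exact Sampling

We return to classical energies with $N=1$. Suppose the occupied cells form a rectangle and $U$ is given by tables of local terms. Arithmetic operations and draws of uniform variables have unit cost. Constants may depend on $q$, $K/\varepsilon$ and $\mathcal R$, and in part c) below also on $K/T$.

One level of the MSFM partitions the sites into blocks. It minimizes over the undetermined variables of each block twice, with the undetermined outside variables set to 0 and then to 1. It fixes the variables on which the two answers agree.

We use stages $\ell=1,2,4,\dots$ of three levels each. The blocks are squares of side $6\ell$, and the three partitions are translated by $(0,0)$, $(2\ell,2\ell)$ and $(4\ell,4\ell)$.

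**Corollary 12.** *Let $0<\alpha<1/2$.*

*a) The MSFM finds the exact minimizer of $U_h$ in an expected number of operations $O(n)$.*

*b) For every $T>0$, an exact sample of the Gibbs field can be generated by an algorithm that, with probability at least $1-\alpha$, takes $(n/\alpha)^{O(1)}$ operations.*

*c) For every $T>0$, a deterministic algorithm with $(n/\alpha)^{O(1)}$ operations finds the partition function within a factor $e^{\alpha}$, with probability at least $1-\alpha$ over the noise.*

*Proof.* a) The window $W_i(\ell)$ is cut by only one vertical and one horizontal line of the three partitions. So it lies inside a block of one of them. Fixing variables at their true values only narrows the gap between the two answers. By Theorem 9, site $i$ survives stage $\ell$ with probability at most $2\gamma^{-1}e^{-\ell/\lambda}$.

Only blocks that contain a surviving site are processed. Each costs $\ell^{O(1)}$ operations, because submodular minimization on a ring family is strongly polynomial [18], and the ordered Boolean encoding of the labels is such a family. Summing over the stages gives $O(n)$.

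b) Number the variables row by row, and let $X$ be the quantile rule of the whole field. By Holley's theorem and induction, $X$ lies between the quantile rules of $W_i(\ell)$ with boundary values 0 and 1, driven by the same $\omega$. For each $i$, double $\ell$ until these two rules agree at $i$. Their common value is $X_i$.

Dynamic programming over rows evaluates them in $e^{O(\ell)}$ operations. By Theorem 9, all sites stop at $\ell=O(\log(n/\alpha))$ with probability at least $1-\alpha$.

c) Let $x_i^*$ minimize $U_h$ in $x_i$ when all other variables are 0. It depends only on $h_i$. Its conditional probability, given any values of the other variables, is at least $e^{-K/T}/|\mathcal R|$. The partition function equals $e^{-U_h(x^*)/T}$ divided by
$$\prod_i\mu\big(x_i=x_i^*\mid x_j=x_j^*\text{ for }j<i\big).$$

Given $h_1,\dots,h_{i-1}$, the conditioned model is admissible and has independent noise. Replace the $i$-th factor by its value in $W_i(\ell)$ with the remaining outside variables set to 0. By Theorem 9, the expected total error in the logarithm is $O(ne^{-\ell/\lambda})$. Take $\ell=O(\log(n/\alpha))$ so that this is at most $\alpha^2$, and apply Markov's inequality. The computation takes $ne^{O(\ell)}$ operations. ∎

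Polynomial algorithms for the random field Ising model were known for large noise [15] and under a spatial mixing hypothesis [13]. Local exact sampling on $\mathbb Z^2$ under a mixing hypothesis appears in [5]. Parts b) and c) need neither hypothesis, although the degree of the polynomial grows with $\lambda$ and is very large at weak noise.
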